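\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PNS}{\mathrm{PNS}}
\DeclareMathOperator{\TV}{TV}

\title{A short proof of the information bound on the width lost
by bottleneck strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on probabilities of causation can widen when the covariates are
compressed into a few strata. A theorem of Deja limits the widening by an
explicit constant times the square root of the information that the strata
discard. The original proof passes through Pinsker's inequality, the
Cauchy--Schwarz inequality, Jensen's inequality and two chain rules. The proof
given here keeps the generality and the constant and needs only Taylor's
formula and one application of the Cauchy--Schwarz inequality. No result of
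information theory is assumed. The argument also lowers the constant for the
Tian--Pearl bounds on the probability of necessity and sufficiency, under equal
allocation to the design arms, from $6$ to the best possible value $\sqrt{15}$.
\end{abstract}

\section{Introduction}

A randomized trial counts recoveries and cannot tell which patients owe their
recovery to the treatment. The share of patients who would recover with a drug
and stay ill without the drug is one of the probabilities of causation of Pearl
\cite{pearl}, and data in general confine the share only to an interval. Tian
and Pearl \cite{tian} found the narrowest interval that experimental and
observational data support together. Mueller, Li and Pearl \cite{mueller} showed
that averaging the interval over the values of pre-treatment covariates keeps or
reduces the width.

A sample is often too small for a separate interval at every covariate value.
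Deja \cite{deja} therefore grouped the values with the information bottleneck
\cite{tishby} and proved that the grouping costs at most $\kappa\sqrt{I/2}$ in
width, where $I$ is the discarded information and $\kappa$ depends only on the
design and on the form of the bounds \cite[Theorem 1]{deja}. The proof converts
distances into Kullback--Leibler divergences for one design arm, one covariate
value and one stratum at a time, and then assembles the divergences into a
mutual information.

The present paper proves the theorem without the splitting and the assembling
(Theorem~\ref{thm:width}). The discarded information is exactly one half of a
weighted sum of squares, and a single application of the Cauchy--Schwarz
inequality compares the sum with the width lost. Appendix~\ref{app:constant},
which the proof does not need, determines the best constant for the Tian--Pearl
bounds (Proposition~\ref{prop:constant}).

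\section{Entropy and mutual information}\label{sec:entropy}

A distribution $r$ on a finite set has the entropy
$H(r)=-\sum_v r(v)\log r(v)$, with the natural logarithm and $0\log 0=0$. For
variables with finitely many values, $H(V\mid Z)$ is the expected entropy of the
conditional distribution of $V$ given $Z$. The mutual information and the
conditional mutual information are defined by
\[
I(Z;V)=H(V)-H(V\mid Z),\qquad I(C;V\mid T)=H(V\mid T)-H(V\mid C,T).
\]
The proof uses the definitions and Taylor's formula in the following form. If
$h$ is continuous on $[0,1]$ and twice continuously differentiable on $[0,1)$,
then $h(1)=h(0)+h'(0)+h''(\xi)/2$ for some $\xi\in(0,1)$.

The technique of the proof has a long history. The second derivative of the
entropy, combined with the Cauchy--Schwarz inequality, is the usual route to the
strong convexity of the negative entropy \cite{beck}, in the form written out by
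Boyer, Weiss and Bigot \cite[Appendix B]{boyer}. Kemperman \cite{kemperman}
derived Pinsker's inequality from the Cauchy--Schwarz inequality and a rational
lower bound on $z\log z-z+1$. Nishiyama and Sason \cite{nishiyama} derived the
same inequality from an integral of $\chi^2$-divergences along a segment of
distributions. Identity \eqref{eq:squares} below is a mean-value counterpart of
the integral. The contribution of the present paper is to apply the technique
once, to all strata, covariate values and design arms together.

Related inequalities exist in other settings. Xu and Raginsky \cite{xu} and
Gy\"orfi, Linder and Walk \cite{gyorfi} bounded excess risks of prediction by
square roots of information terms. Bolley and Villani \cite{bolley} placed
weights inside the total variation in Pinsker's inequality, as the function $g$
does below. A recent version of Shkolnikov and Yeung
\cite[Lemma G.1]{shkolnikov}, applied with the weight $g$, gives the upper bound
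of Theorem~\ref{thm:width} with a constant larger by the factor $\sqrt2$.

\section{Stratified bounds}\label{sec:bounds}

\subsection{Setting}

The setting and the notation follow Deja \cite[Section 4]{deja}, and all
variables take finitely many values. A unit with pre-treatment covariates $C$ is
randomized to the design arm $S=s$ with a fixed probability $\pi_s>0$. In one arm
the unit chooses the treatment $X$, and each of the other arms forces one value
of $X$. With $Y$ the outcome, the triple $V=(S,X,Y)$ is the augmented outcome,
and $q_c=P(V\mid C=c)$. The distributions of $V$ that populations can generate
under the design form a set $\mathcal D$. The set is convex, because populations
can be mixed, and every member gives the mass $\pi_s$ to the cells $v=(s,x,y)$ of
arm $s$.

A bound functional assigns to every $q\in\mathcal D$ a lower bound $L(q)$ and an
upper bound $U(q)$ on a causal probability, with $L$ convex and $U$ concave. The
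functional is called Lipschitz per design arm, with coefficients $a_s$ and $b_s$,
if all $q,q'\in\mathcal D$ satisfy
\begin{equation}\label{eq:lipschitz}
|L(q)-L(q')|\le\sum_s a_s\TV_s(q,q'),\qquad
|U(q)-U(q')|\le\sum_s b_s\TV_s(q,q'),
\end{equation}
where
\[
\TV_s(q,q')=\frac1{2\pi_s}\sum_{x,y}|q(s,x,y)-q'(s,x,y)|
\]
is the total-variation distance between the two conditional distributions in
arm $s$.

A stratifier draws the stratum $T$ of a unit from a distribution $P(t\mid c)$,
independently of $V$ given $C$. With $q_t=P(V\mid T=t)$, the random
distributions $q_C$ and $q_T$ therefore satisfy
\begin{equation}\label{eq:markov}
P(V\mid C,T)=q_C,\qquad E[q_C\mid T]=q_T.
\end{equation}
The strata give the bounds $L_T=E\,L(q_T)$ and $U_T=E\,U(q_T)$, and the full
covariates give $L_C=E\,L(q_C)$ and $U_C=E\,U(q_C)$. Every expectation is a
finite sum over the pairs $(c,t)$ of positive probability. By
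\eqref{eq:markov}, a cell with $q_T(v)=0$ also has $q_C(v)=0$, and such cells
are left out of all sums over $v$.

\subsection{The width lost by a stratifier}

\begin{theorem}[Information bound, Deja \cite{deja}]\label{thm:width}
Let a bound functional satisfy \eqref{eq:lipschitz}, and let $T$ be any
stratifier. Then $I(C;V\mid T)=I(C;V)-I(T;V)$, and the width lost,
$\Delta=(L_C-L_T)+(U_T-U_C)$, satisfies
\[
0\le\Delta\le\kappa\sqrt{I(C;V\mid T)/2},\qquad
\kappa=\Big(\sum_s\frac{(a_s+b_s)^2}{\pi_s}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Put $d=q_C-q_T$, $r_u=q_T+ud$ and $h(u)=E\,H(r_u)$ for $0\le u\le1$. By
\eqref{eq:markov}, $h(0)=H(V\mid T)$ and $h(1)=H(V\mid C)=H(V\mid C,T)$, so
$I(C;V\mid T)$ and $I(C;V)-I(T;V)$ both equal $h(0)-h(1)$. The function $h$ is
continuous, and for $u<1$, where $r_u\ge(1-u)q_T>0$,
\[
h'(u)=-E\sum_v d\,(1+\log r_u),\qquad h''(u)=-E\sum_v\frac{d^2}{r_u}.
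\]
Since $r_0$ depends only on $T$ and $E[d\mid T]=0$, the derivative $h'(0)$
vanishes. Taylor's formula gives a number $\xi\in(0,1)$ with
\begin{equation}\label{eq:squares}
2\,I(C;V\mid T)=E\sum_v\frac{d^2}{r_\xi}.
\end{equation}

With $W=U-L$, the width lost is $\Delta=E[W(q_T)-W(q_C)]$, which is nonnegative
by \eqref{eq:markov} and the concavity of $W$. Put $g(s,x,y)=(a_s+b_s)/\pi_s$.
The mixture $r_\xi$ gives the mass $\pi_s$ to arm $s$, so
$\sum_v g^2r_\xi=\kappa^2$. Condition \eqref{eq:lipschitz}, the Cauchy--Schwarz
inequality and \eqref{eq:squares} give, in turn,
\begin{equation}\label{eq:final}
2\Delta\le E\sum_v g\,|d|
\le\Big(E\sum_v g^2r_\xi\Big)^{1/2}\Big(E\sum_v\frac{d^2}{r_\xi}\Big)^{1/2}
=\kappa\sqrt{2\,I(C;V\mid T)},
\end{equation}
which is the upper bound.
\end{proof}

Theorem~\ref{thm:width} owes its explicit constant to the randomization. The
point $\xi$ is unknown, but the weight $g$ depends only on the design arm, and
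the masses of the arms are the same at every point of the segment from $q_T$ to
$q_C$. The constant $\kappa^2$ is thus the second moment of $g$ wherever $\xi$
lies.

\section{Discussion}

\subsection{Reading of the proof}

The proof of Deja \cite{deja} and the proof above share the use of the two
hypotheses, concavity for the sign of $\Delta$ and the Lipschitz condition for
the first step of \eqref{eq:final}. After that step the earlier proof makes three
estimates: Pinsker's inequality within every arm, the Cauchy--Schwarz inequality
across the arms and Jensen's inequality across the pairs $(c,t)$. The earlier
proof also needs three identities: the chain rule of the divergence, the
expression of the conditional mutual information as an expected divergence and
the chain rule of the mutual information. The proof above makes one estimate and
needs one identity, \eqref{eq:squares}, and the equality of the two information
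terms is read off the endpoints of $h$.

The saving does not come from a stronger citation. Pinsker's inequality is the
analytic core of the earlier proof and is quoted there from a textbook. Proving
that inequality alone by the usual route of Section~\ref{sec:entropy} already
takes a second derivative and an application of the Cauchy--Schwarz inequality,
and the same two steps here give the whole upper bound. The Cauchy--Schwarz step
across the arms and the Jensen step of the earlier proof serve to combine the
many square roots that Pinsker's inequality produces. Both steps disappear when
the square root is taken once, at the end.

\subsection{Limitations}

The inequality $\Delta\ge0$ needs a condition on the shape of the bounds. Deja
\cite{deja} records the convexity of $L$ and the concavity of $U$ for all the
functionals considered and uses both in the proof of nonnegativity, without
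repeating the two properties in the theorem. The Lipschitz condition alone would
not suffice. In the notation of Appendix~\ref{app:constant}, the functions $L=0$
and $U=3/4+|P(y_x)-1/2|/2\ge P(y_x)$ are valid Lipschitz bounds on the $\PNS$,
and merging two equally likely covariate values with $P(y_x)=0$ and $P(y_x)=1$
gives $\Delta=-1/4$. The proofs of the upper bound and of the information
identity use neither convexity nor concavity. Like the original theorem, the
result concerns population quantities and says nothing about sampling error.

\section{Conclusions}

The information that a stratifier discards is a second-order Taylor remainder of
the entropy. The Cauchy--Schwarz inequality turns the remainder into the bound of
Deja on the width lost, with the same constant, for every stratifier and every
bound functional that is Lipschitz per design arm.

\appendix

\section{The best constant for the Tian--Pearl bounds}\label{app:constant}

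Let the treatment take the values $x,x'$ and the outcome the values $y,y'$. The
two forced-treatment arms give $e=P(y_x)$ and $e'=P(y_{x'})$, the probabilities
of $y$ under $x$ and under $x'$. The free-choice arm gives $p_1=P(x,y)$,
$p_2=P(x,y')$, $p_3=P(x',y)$ and $p_4=P(x',y')$. The bounds of Tian and Pearl
\cite{tian} on the probability of necessity and sufficiency,
$\PNS=P(y_x,y'_{x'})$, are
\begin{align*}
L&=\max\{0,\ e-e',\ p_1+p_3-e',\ e-p_1-p_3\},\\
U&=\min\{e,\ 1-e',\ p_1+p_4,\ e-e'+p_2+p_3\}.
\end{align*}
For three arms of probability $1/3$, Deja \cite{deja} obtained $\kappa=6$ from
$a_s=b_s=1$. The weight in \eqref{eq:final} may depend on the covariate value,
and the dependence lowers the constant.

\begin{proposition}[Best constant under equal allocation]\label{prop:constant}
For the bounds above with $\pi_s=1/3$, every stratifier satisfies
$\Delta\le\sqrt{15}\,\sqrt{I(C;V\mid T)/2}$. No smaller constant holds for all
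populations and stratifiers.
\end{proposition}

\begin{proof}
Since $p_1+p_2+p_3+p_4=1$, the bounds split as
\begin{align*}
L&=\max\{0,\ p_1+p_3-e'\}+\max\{0,\ e-p_1-p_3\},\\
U&=\min\{p_1,\ 1-e'-p_4\}+\min\{p_4,\ e-p_1\},
\end{align*}
and subtraction gives
\begin{equation}\label{eq:width}
W=\min\{p_1,\ p_2,\ e'-p_3,\ 1-e'-p_4\}+\min\{p_3,\ p_4,\ e-p_1,\ 1-e-p_2\}.
\end{equation}
The width is thus the smallest of 16 affine functions $w$, each the sum of one
entry of either minimum. If the coefficients of $w$ on the conditional
probabilities of arm $s$ lie in an interval of length $\lambda_s$, then
$|w(q)-w(q')|\le\sum_s\lambda_s\TV_s(q,q')$. Order the arms as forced $x$, forced
$x'$ and free choice. The lengths can be taken as $(0,0,1)$ when $w$ contains
neither $e$ nor $e'$, as $(1,0,2)$ when $w$ contains only $e$, as $(0,1,2)$ when
$w$ contains only $e'$ and as $(1,1,1)$ when $w$ contains both. In every case
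$\sum_s\lambda_s^2/\pi_s\le15$.

For every $c$, choose one of the functions, $w_c$, with $w_c(q_c)=W(q_c)$, and
put $g_c(s,x,y)=\lambda_s/\pi_s$ with the lengths of $w_c$. Then
\[
W(q_T)-W(q_C)\le w_C(q_T)-w_C(q_C)\le\frac12\sum_v g_C\,|d|,
\qquad \sum_v g_C^2\,r_\xi\le15,
\]
and the steps of \eqref{eq:final} with $g_C$ in the place of $g$ give the
inequality.

For the second statement, fix $m\in(0,1)$ and merge into one stratum two equally
likely covariate values with
\[
p_1=\frac m2\pm2m\epsilon,\quad p_2=\frac m2\mp2m\epsilon,\quad
p_3=p_4=\frac{1-m}2,\quad e=\frac12\mp\epsilon,\quad e'=\frac12.
\]
For small $\epsilon>0$ the eight entries in \eqref{eq:width} are positive. The
entries prescribe the joint distribution of the chosen treatment with each
potential outcome, so making the two potential outcomes independent given the
choice yields a population with the stated margins. By \eqref{eq:width}, the
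width is $1/2$ in the merged stratum and $1/2-(1+4m)\epsilon$ at both covariate
values, so $\Delta=(1+4m)\epsilon$. As $\epsilon\to0$, the distribution $r_\xi$
tends to $q_T$, and \eqref{eq:squares} gives
\[
2\,I(C;V\mid T)\sim\frac13\Big(\frac{2\epsilon^2}{1/2}
+\frac{2(2m\epsilon)^2}{m/2}\Big)=\frac43(1+4m)\epsilon^2 .
\]
The ratio of $\Delta^2$ to $I(C;V\mid T)/2$ therefore tends to $3(1+4m)$, which
approaches $15$ as $m\to1$.
\end{proof}

\end{document}
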